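# Monotone Allocation Attains the Minimax Regret in Adversarial Bandits with Many Arms

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bandit algorithm can be used in a truthful pay-per-click auction only if it is *monotone*: raising a bid must not reduce that bidder's allocation. With $k$ arms, $T$ rounds and adversarial clicks, the best known monotone rule has regret $O(\sqrt{kT\log k})$, whereas unrestricted algorithms achieve $\Theta(\sqrt{kT})$. We show that the extra factor is not inherent. For every horizon $k\le T\le\exp(k^{1/150})$, we construct a rule that is exactly monotone in every round and has regret $O(\sqrt{kT})$. This determines the minimax regret of truthful bandit mechanisms in that range.

## 1 INTRODUCTION

In a pay-per-click auction, advertisers submit bids, and the auctioneer then learns whose advertisement to show by observing clicks. This is a bandit problem with one added constraint. Truthful payments exist only if no advertiser can lose clicks by bidding more. Babaioff, Kleinberg and Slivkins [4] showed that this condition is also sufficient, up to a negligible loss in welfare.

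What does the constraint cost when clicks are adversarial? Without it, the optimal regret is $\Theta(\sqrt{kT})$ [1, 2]. Babaioff, Sharma and Slivkins [3] gave a truthful mechanism with regret $O((k\log k)^{1/3}T^{2/3})$ and asked whether it can be improved. Slivkins [5] posed the design of monotone rules as an open problem. A recent paper [6] achieves $O(\sqrt{kT\log(2k)})$. That bound is optimal for a fixed number of arms, but it leaves open whether the price of monotonicity grows with $k$.

We obtain regret $O(\sqrt{kT})$ for all $k\le T\le\exp(k^{1/150})$. For large $k$, this includes every polynomial or quasi-polynomial horizon. Longer horizons are not covered, and our constants are far too large for practical use.

Algorithms that avoid the logarithm sample promising arms more often. One advertiser's bid then changes the estimation errors of the others, which can work against that advertiser. We therefore separate two tasks. Within each epoch, we follow a perturbed leader whose scores react only weakly to rival bids. Across epochs, a ladder of tests decides which arms are measured accurately. The ladder is arranged so that a higher bid can only take accurate measurements away from rivals.

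Several ingredients are borrowed. We use perturbed leaders [7], increasing sampling rates on shrinking sets of arms [8], and infrequent sampling of arms that have fallen behind [9]. As in random sampling auctions [10], a sample of bidders sets a price for the rest. A final mixing step is in the spirit of [11].

## 2 BACKGROUND

Arm $j\in[k]$ submits a bid $b_j\in[0,1]$. An adversary fixes a click table $\rho_t(j)\in[0,1]$ in advance. An *allocation rule* knows $b$, $k$ and $T$. In round $t$ it chooses an arm $I_t$ and observes only $\rho_t(I_t)$. With rewards $g_t(j)=b_j\rho_t(j)$, its regret is
$$\max_j\sum_t g_t(j)-\mathbb E\sum_t g_t(I_t).$$
For $T\ge k\ge2$, every rule has regret $\Omega(\sqrt{kT})$ on some table, even when all bids equal one [1].

## 3 MONOTONICITY

**Definition 1 (Monotonicity).** A rule is monotone if $\Pr(I_t=i)$ is nondecreasing in $b_i$, for every click table, round $t$, arm $i$ and choice of the other bids.

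This implies that each arm's expected total clicks are nondecreasing in its bid, which is the ex-post monotonicity of [4].

**Theorem 1 (Optimal monotone allocation).** *For $2\le k\le T\le\exp(k^{1/150})$, there is a monotone rule with regret $O(\sqrt{kT})$. The implied constant is absolute.*

The transformation of [4] takes an ex-post monotone rule and $\mu\in(0,1)$, and returns a mechanism that calls the rule once. For every click table, the mechanism is truthful in expectation over its own randomness. It is always individually rational, and its allocation agrees with the rule's with probability at least $1-k\mu$. Taking $\mu=1/(kT)$ gives the following.

**Corollary 1 (Optimal truthful mechanisms).** *In the range of Theorem 1, the minimax regret of such truthful mechanisms is $\Theta(\sqrt{kT})$.*

It is enough to prove monotonicity up to a small error.

**Lemma 1 (Removing a small defect).** *Suppose that raising $b_i$ never lowers $\Pr(I_t=i)$ by more than $T^{-5}$. Then there is a monotone rule whose worst-case regret is larger by at most $2$.*

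*Proof.* Round all bids down to multiples of $1/T$. With probability $1-1/T$, run the given rule. Otherwise, in every round draw $j$ uniformly and play it with probability $b_j$, playing a fresh uniform arm with the remaining probability. When the rounded $b_i$ increases, the second branch adds at least $(1-1/k)/(kT^2)\ge T^{-5}$ to $\Pr(I_t=i)$. Rounding and mixing each cost at most one unit of regret. ∎

Section 4 describes the rule. Section 5 bounds its monotonicity defect, and Section 6 bounds its regret. Two probabilistic lemmas are proved in the appendix.

## 4 THE ALLOCATION RULE

Set $\gamma=10^{-2}$, $\gamma_g=10^{-3}$ and $\beta=10^{-4}$. Four further constants are chosen in this order: $K$ large, $\alpha$ small, $r_0$ small and $A$ large. The letter $C$ denotes constants independent of these four, while $O(\cdot)$ may depend on them. We may assume that $k$ is sufficiently large, since otherwise $T$ is bounded and uniform play suffices.

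Let $u=\lfloor k^{1/140}\rfloor$. Divide time into $J=u^{10}$ epochs of length $n$, padding $T$ with empty rounds if necessary. Then $u\ge30\ln T$. Write $\sigma=\sqrt{kT}$.

From now on, $t\in\{0,\dots,n\}$ counts rounds within an epoch. Let $S_j(t)$ be the total clicks of arm $j$ in those rounds, and let $G_j(t)=b_jS_j(t)$.

At the outset, draw disjoint uniformly random sets $R$ and $Q$ of $\lceil ku^{-80}\rceil$ and $\lceil ku^{-40}\rceil$ arms. The arms of $R$ will set a price, and the arms of $Q$ will let us earn it.

### 4.1 Channels

A *channel* $c$ has an owner $j$ and a rate $q_c$. In each round at most one open channel fires, channel $c$ with probability $q_c$, and its owner is played. If none fires, we play the *leader*, defined in Section 4.3.

For an interval $I$ of rounds, let $\hat S_c(I)$ be the total clicks observed through $c$, divided by $q_c$. Define the *width*, *estimate* and *reading* of $c$ by
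$$W_c=4\sqrt{un/q_c},\qquad \tilde S_c(t)=(1-W_c/n)_+\,\hat S_c([1,t]),\qquad a_c(t)=\tilde S_c(t)+\xi_c-3W_c .$$
The perturbations $\xi_c\in[0,W_c]$ are independent, with $\Pr(\xi_c>(1-y)W_c)=y^u$.

Let $r_m=4^{-m}r_0$ and $\lambda_m=3^mA\sigma$. Let $m_1$ be the last index with $r_m\ge16u^{-9}$. Let $m_2$ be the first index with $\lambda_m\ge u^{12}\sigma$, and put $\Delta=\lambda_{m_2}$. We use the following rates.

| Channel | $kq_c$ | Width |
|---|---|---|
| fine | $u^{16}$ | $w=4u^{-12.5}\sigma$ |
| medium | $r_{m_1}$ | at most $\sigma$ |
| first player channel | $u^{-11}$ | $W_p=4u\sigma$ |
| first guard channel | $u^{-22}$ | $W_g=4u^{6.5}\sigma$ |

We have $\lambda_{m_1}=\Theta(u^{9\log_43}\sigma)$ and $7<9\log_43<8$. Hence, as $k\to\infty$,
$$Jw\ll\sigma\ll W_p\ll W_g\ll\lambda_{m_1}\ll\Delta,\qquad JW_p\ll\Delta .$$

### 4.2 Trackers

A *tracker* restarts in every epoch. It has a delay $d_0$, and it gives each arm a head start $h_j$, a coefficient $\gamma_j\le\gamma$ and a chain of channels. Starting from the first channel, rates fall by factors of four until the width reaches $T+40\Delta$. Some arms also have a fine channel in front of the first channel. Write $c^+$ for the successor of $c$.

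With $c$ ranging over the chain of $j$, put
$$v_j(t,d)=\max\Big\{0,\ \max_c\big[a_c(t)+\min\{\beta(d-d_0)_+,10W_c\}\big]\Big\},$$
$$z_j(t,d)=h_j+b_jv_j(t,d),\qquad x_j(t,d)=z_j(t,d)+\gamma_j(d-d_0)_+ .$$
Starting from $D_j(-1)=0$, define the *top* and the *depths* by
$$P(t)=\max_jx_j(t,D_j(t-1)),\qquad D_j(t)=\min\{d\ge D_j(t-1):d+z_j(t,d)\ge P(t)\}.$$
Write $v_j(t)$, $Z_j(t)$ and $X_j(t)$ for $v_j$, $z_j$ and $x_j$ evaluated at $(t,D_j(t))$. We call $X_j$ the *score*.

Whenever $D_j$ increases, $Z_j=P-D_j$, and so $X_j<P$. It follows that $P$ is nondecreasing and
$$P(t)=\max_jX_j(t),\qquad D_j(t)=\max_{s\le t}(P-Z_j)_+(s).\tag{1}$$
Channel $c$ is closed, and omitted from the maximum, once $\beta(D_j-d_0)\ge10W_{c^+}$. The last channel stays open.

We run two trackers.

- The **player** has $d_0=0$. Arms of $R$ have $h_j=-40\Delta$ and $\gamma_j=\beta$. Other arms have $h_j=0$ and $\gamma_j=\gamma$. Arms of $Q$ have a fine channel.
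- The **guard**, marked by a superscript $g$, has $d_0=10\Delta$ and all $\gamma_j=\gamma_g$. Its perturbations are set to zero. Arms of $R$ have $h_j=\Delta$ and a fine channel. Other arms have $h_j=0$.

Outside statements about both trackers, unmarked symbols refer to the player. Define the *price* $\pi$ and an auxiliary line $\bar\pi$ by
$$\pi=\max_{r\in R}X^g_r-\Delta,\qquad \bar\pi=\max\Big\{\pi,\ \max_{j\notin R}X^g_j-3\lambda_{m_1}\Big\}.$$
An arm $j\notin R$ is *behind* once $X_j^g\le\bar\pi-3\lambda_{m_1}$, and *retired* once $D_j^g\ge10\Delta$. Both labels last until the epoch ends. A retired arm is behind, because at retirement $X^g_j\le P^g-10\Delta\le\bar\pi-9\Delta$.

### 4.3 Tickets

A *ticket* gives an arm $j\notin R$ an additional score, based on a separate medium or fine channel $c$. Put
$$z_c(t)=b_ja_c(t)_+,\qquad U_c(t)=z_c(t)+\gamma\max_{s\le t}(P-z_c)_+(s),\qquad \Lambda_c(t)=\max_{s\le t}(U_c-P)_+(s).$$
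The ticket's score is $U_c-\gamma\Lambda_c$. Its channel is open while the ticket is held.

The **leader** is the arm with the highest player score or ticket score. Ties are broken by arm index.

Tickets are issued at the start of each epoch, according to statuses defined in the next subsection.

- A *tenured* arm receives a medium and a fine ticket. It holds them until it retires.
- Any other arm that is *live* at level $m_1$ receives a medium ticket, and also a fine ticket if it is *admitted*. It holds them until it is behind.

### 4.4 Ladders

Ladders persist across epochs. Let $L=\lceil7\log_2u\rceil$. Each arm $j\notin R$ has a channel $(j,m,\ell)$ of rate $2^\ell r_m/k$ for every *level* $0\le m\le m_2$ and *stage* $0\le\ell\le L$. Its threshold is $\delta_{m,\ell}=\alpha\,0.9^\ell\lambda_m$.

Initially all levels are *running*, every such arm is *live* at every level, and only stage $0$ is *unlocked*. A ladder channel is open when its stage is unlocked and its owner is live at its level. Unlocking stage $L$ makes the arm *admitted*. If $m\ge m_1$, it also makes the arm *tenured*. Both statuses are permanent.

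An *alarm of level $m$* ends all running levels $m'\le m$, and nobody remains live at them. For each level that it ends, the arm raising the alarm is treated as having unlocked stage $L$. It also receives a *stipend*: all its channels of that level stay open, with their data unused, whenever it is not retired.

A *window* $I$ runs from the start of some epoch to the present. Let $\Pi(I)$ be the sum of the final prices of the earlier epochs in $I$, plus the current price. If $c$ was open throughout $I$, its *gain* on $I$ is
$$b_j\min\{\hat S_c(I),T\}-\Pi(I).$$

**Algorithm 1: Ladder updates.** After each round, update the scores and then perform these steps in order. Tests within a step are simultaneous. A ladder channel is tested only while its owner is live at its level.

1. An arm outside $R$ that attains $P^g(t)$ raises an alarm of level $m_2$.
2. An arm $j\notin R$ raises an alarm of level $m>m_1$ if $X_j^g(t)\ge\pi(t)+\lambda_m$. It raises an alarm of level $m\le m_1$ if its medium channel $c$ was open in this round and
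$$b_j\tilde S_c(t)-\pi(t)+\gamma\max_{s\le t}\big(\pi(s)-b_j\tilde S_c(s)\big)\ge\lambda_m .$$
3. If $(j,m,0)$ has gain at most $-\lambda_m$ on some window, then $j$ is *dropped*: it ceases to be live at all levels up to $m$.
4. At the end of an epoch:
   - (a) If $(j,m,\ell)$ with $\ell<L$ has gain at least $\delta_{m,\ell}$ on some window, unlock the next stage.
   - (b) If $c=(j,m,0)$ has $b_j\tilde S_c(n)\ge\pi(n)+4W_c$, unlock all stages of $j$ at level $m$.
   - (c) If $(j,m,L)$ has gain at least $\lambda_m$ on some window, then $j$ raises an alarm of level $m$.
   - (d) If the first guard channel of $j\notin R$ has gain at least $\Delta$ on a window in which $j$ never retired, then $j$ raises an alarm of level $m_2$.
   - (e) If $j\notin R$ is not retired and $X_j^g(n)\ge\pi(n)+W_g$, then it becomes admitted and tenured.

If the open channels outside the player ever have total rate above $1/4$, the rule closes them permanently and continues with the player alone.

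### 4.5 The good event

For a channel $c$ with owner $j$, let $N_c$ be the largest error of $\min\{\hat S_c(I),T\}$ as an estimate of $j$'s clicks, over all intervals $I$. A ladder channel is *noisy* if $N_c>\delta_{m,\ell}/2$. An arm is *exceptional* if $G_j(n)>\max_{r\in R}G_r(n)$ in some epoch.

**Lemma 2 (Coupling and concentration).** *Runs on any two bid vectors can share $R$, $Q$, $\xi$ and a complete firing record for every channel, whether open or closed. Channel $(j,m,\ell)$ is noisy with probability at most $p_{m,\ell}=100^{-m-\ell-1}$. With probability at least $1-T^{-5}$, the following event $\mathcal G$ holds.*

1. *Always $S_j-2W_c\le\tilde S_c\le S_j+W_c$, and hence $S_j-5W_c\le a_c\le S_j$.*
2. *Every channel has $N_c\le4\sqrt{uT/q_c}$.*
3. *For each $(m,\ell)$, at most $8kp_{m,\ell}+u$ channels are noisy.*
4. *Each run has at most $u^{91}$ exceptional arms.*

The remaining lemmas of this section hold on $\mathcal G$.

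**Lemma 3 (Accuracy).** *Closing tracker channels changes no score. If $W$ is the smallest width in $j$'s chain, then in either tracker*
$$G_j-5W\le Z_j-h_j\le G_j+\beta(D_j-d_0)_+ .\tag{2}$$
*Every ticket has $\Lambda_c\le9W_p$.*

*Proof.* Once $c$ is closed, the term of $c^+$ in $v_j$ is at least $S_j+5W_{c^+}\ge S_j+10W_c$. It therefore dominates the term of $c$. Inequality (2) follows from the bounds on $a_c$.

In the player, consider the last non-fine channel with $10W_c\le\beta D_j$, or the first channel if there is none. Widths double, and $D_j\le2(T+40\Delta)$ by (1) and (2). Hence $v_j\ge S_j+\beta D_j/4-8W_p$. By (1), a ticket $c$ of $j$ satisfies
$$U_c(t)-X_j(t)\le b_j\Big[a_c(t)_+-v_j(t)+\gamma\max_{s\le t}\big(v_j(s)-a_c(s)_+\big)_+\Big].\tag{3}$$
The bracket is at most $8W_p-\beta D_j/4+\gamma(\beta D_j+5W_c)\le9W_p$. ∎

**Lemma 4 (Capacity).** *Let $\eta_{j,m}$ be the total rate of the level-$m$ channels that $j$ ever opens while live. Then*
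$$\sum_j\eta_{j,m}\le2r_m,\qquad\sum_j\eta_{j,m}^2=O(r_m^2/k).$$
*At most $ku^{-40}$ arms are ever admitted. The channels used in any one epoch have total rate at most $3r_0$, so the fallback to the player alone is never invoked.*

*Proof.* By (2), $\pi(n)\ge\max_RG_r(n)-5w$. An unexceptional arm therefore has true gain at most $5Jw<\delta_{m,\ell}/2$ on any window of complete epochs. It can pass 4(a) only through a noisy channel, and it cannot pass 4(b), 4(d) or 4(e).

Thus the fraction of arms reaching stage $\ell\ge1$ through these tests is at most $8\cdot100^{-\ell}+2u^{-49}$. Summing with weights $2^\ell$ and $4^\ell$ proves the two displayed bounds, since $4^L\le4u^{14}$.

In steps 1 and 2, only the owner of the channel that just fired can newly cross a threshold. These steps therefore admit at most $m_2+1$ arms. Together with $100^{-L}\le u^{-46}$, this bounds the number of admissions. Finally, $\sum_m2r_m\le8r_0/3$, and all other channels have total rate $o(1)$. ∎

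**Lemma 5 (Separation).** *An arm that is live at some level is not retired. An arm that is live at level $m_1$ is not behind. If an arm of $R$ attains $P(t)$, then every arm outside $R$ is retired.*

*Proof.* If $j$ is live at level $m$, step 1 has never triggered, so $P^g=\pi+\Delta$. Step 3 gives $\pi-G_j\le\lambda_m+N_{(j,m,0)}\le2\Delta$ throughout the epoch so far. By (1) and (2), $D_j^g<10\Delta$. If $m=m_1$, step 2 also gives $\bar\pi=\pi$. Moreover $N_{(j,m_1,0)}=o(\lambda_{m_1})$, so $j$ is not behind.

Now let $r\in R$ attain $P(t)$, let $j\notin R$, and put $\chi=\max_{s\le t}(G_j-G_r)(s)$. By (1) and (2),
$$D_r\le(1+\beta)D_j+\chi+40\Delta+5W_p,$$
$$G_r-40\Delta+2\beta D_r\ \ge\ X_r\ \ge\ X_j\ \ge\ G_j-5W_p+\gamma D_j .$$
Hence $G_r+2\beta\chi\ge G_j+20\Delta$. In the guard, (1) and (2) give $D_r^g\ge\chi/2-2\Delta$. Therefore
$$\pi\ge G_r-5w+\gamma_g(\chi/2-12\Delta)\ge G_j+19\Delta .$$
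It follows that $(1+\beta)D^g_j\ge20\Delta$. ∎

## 5 THE RULE IS MONOTONE ON THE GOOD EVENT

**Theorem 2 (Comparison of two bids).** *Raising $b_i$ lowers the probability of playing $i$ in any round by at most $T^{-5}$.*

*Proof.* Couple a *low* run with bid $b_i$ and a *high* run with bid $b_i+\theta$. Primes denote the high run. Call the other arms *rivals*, and work on $\mathcal G$.

**Claim 1:** *In either tracker, put $\delta(t)=\theta v_i(t,D_i'(t))$. For every rival $j$, the three quantities $P'-P$, $D_j'-D_j$ and $D_i-D_i'$ lie in $[0,\delta]$. Consequently,*
$$X_i'-X_i\ge(1-\beta-\gamma)\delta,\qquad0\le X_j'-X_j\le(\beta+\gamma)\delta .$$

*Proof:* The function $\delta$ is nondecreasing. Induct on $t$, and let
$$\delta^-=\theta v_i(t,D'_i(t-1))\in[\delta(t-1),\delta(t)].$$
Before the depth update, $i$'s score differs between the runs by an amount in $[\delta^--(\beta+\gamma)\delta(t-1),\delta^-]$. A rival's score differs by an amount in $[0,(\beta+\gamma)\delta(t-1)]$. Thus $0\le P'-P\le\delta^-$.

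The map $d\mapsto d+z_j(t,d)$ has slope at least one, which proves the assertion for rivals' depths. The value $D_i(t)$ is feasible in the definition of $D_i'(t)$, because $\theta v_i(t,D_i(t))\ge\delta^-$. Conversely, $D_i'(t)+\delta(t)$ is feasible in the definition of $D_i(t)$. This completes the induction.

It follows that, in the high run, $i$'s tracker channels close no earlier and rivals' channels close no later. The same holds for retiring and for falling behind. For the latter, note that $\bar\pi$ rises by at most as much as $X_i^g$, while the guard score of an unretired rival does not change.

**Claim 2:** *If $i\notin R$, the following statements hold after every step.*

- (i) *Every level running in the high run is running in the low run. A level running only in the low run was ended by $i$ in the high run.*
- (ii) *At levels running in the high run, rivals have the same ladder histories in both runs. At such a level, if $i$ is live in the low run, then it is live in the high run and has unlocked each stage no later.*
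- (iii) *Each stipend, admission, tenure or ticket held by a rival in the high run is held in the low run. Each one held by $i$ in the low run is held in the high run.*

*Proof:* Induct over the steps. The running levels always form a final segment of $\{0,\dots,m_2\}$, as do the levels at which a given arm is live.

Until step 1 first triggers in the high run, only arms of $R$ attain the guard's top. Up to that time, the price and all rivals' guard variables therefore agree in the two runs. In step 1 itself, compare the scores before the depth update. Any low-run alarm implies a high-run alarm. A rival's high-run alarm also occurs in the low run, and $i$'s low-run alarm also occurs in the high run.

While level $m_1$ is running in the high run, $\bar\pi=\pi$ in both runs. Rivals then have the same tenure in both, because they face identical tests at all levels from $m_1$ upward. Hence their medium channels also agree.

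So every test that affects a level running in the high run has the same outcome for a rival in both runs. For $i$, each tested statistic is nondecreasing in the bid. In step 2 this uses $\tilde S_c(s)\le\tilde S_c(t)$ and $\gamma<1$. In step 3 the windows are the same, and in step 4 the high run has at least the same windows.

Thus only $i$ can end a level earlier. When it does, it receives every status and stipend that this level could later have given it. Test 4(e) has the required direction by Claim 1.

Finally, consider tickets. If $i$ is live at $m_1$ in the low run, then it is live at $m_1$ or tenured in the high run. The ticket assertions now follow from the issuing rules and the remark after Claim 1.

**Claim 3:** *If $i\notin R$ leads in the low run, then it leads in the high run.*

*Proof:* Use $\delta$ from the player. By Claim 1, a rival's ticket score rises by at most $2\gamma\delta$. By Claim 2, no rival gains a ticket. It therefore suffices to show that $i$'s best score rises by at least $\delta/2$.

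This is immediate if that score is $X_i$. Otherwise it belongs to a ticket $c$ with $U_c>X_i$. Then (3) gives $a_c(t)_+\ge(1-\gamma)v_i(t)$, so
$$\delta_c:=\theta a_c(t)_+\ge(1-\gamma)\delta .$$
Now $U_c$ rises by at least $(1-\gamma)\delta_c$, while $\Lambda_c$ rises by at most $\delta_c+\gamma\delta$. The ticket's score rises by at least $(1-2\gamma)\delta_c-\gamma^2\delta\ge\delta/2$.

To finish, consider the conditional probability of playing $i$ in the next round. If $i$ is not the leader, this is the total rate of its open channels. If it is the leader, this is one minus the total rate of its rivals' open channels.

Suppose $i\notin R$. Every rival channel open in the high run is open in the low run. Every channel of $i$ open in the low run is open in the high run: stipends cover the levels it ended early, since a live arm is not retired. By Claim 3, the conditional probability is at least as large in the high run.

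Suppose $i\in R$. It owns only tracker channels, whose total open rate does not decrease. If it leads in the low run, then it attains the player's top in both runs, by Claim 1. By Lemma 5, neither run then has any ticket or open ladder channel. Claim 1 again gives the comparison.

Taking expectations and using $\Pr(\mathcal G^c)\le T^{-5}$ proves the theorem. ∎

## 6 THE RULE HAS OPTIMAL REGRET

Let $*$ be a best arm over all $T$ rounds. Within an epoch, let $M(t)$ be the leader's score. Let $\Lambda(t)$ be the largest $\Lambda_c$ reached so far, counting each ticket through the last round in which it was held. Define
$$\Phi=M+\gamma\Lambda .$$
Then $\Phi(0)=0$ and $P+\gamma\Lambda\le\Phi\le P+\Lambda$. Also $\Phi\ge U_c$ for every ticket currently held.

For epoch $e$, define
$$s_e=\Phi(n)-G_*(n),\qquad y_e=G_*(n)-\pi(n),\qquad d_e=\max_t(P-G_*)_+(t).$$
The *cost* of a channel is the sum, over the rounds in which it is open, of the increment of $\Phi$ minus its owner's reward.

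**Lemma 6 (Following the potential).** *The regret is at most $O(1)+\mathbb E[\mathbf 1_{\mathcal G}Y]$, where*
$$Y=-\sum_es_e+\sum_cq_c\,\mathrm{cost}(c).$$

We work on $\mathcal G$ from now on.

### 6.1 A coarse bound

The *long* channels are the ladder channels of live arms and the medium channels of untenured arms. All others are *short*, including stipends.

Suppose a channel of $j$ is open during part of epoch $e$, ending with round $t$. Its cost in that epoch is at most
$$d_e+14W_p+1+(G_*-G_j)(t-1).\tag{4}$$
Indeed, $\Phi-G_*\le d_e+9W_p$. Only stipends can open in mid-epoch, and their owners satisfy $\Phi\ge G_j-5W_p$.

By (2) and the closing rules, the last term of (4) is bounded as follows.

- For a player channel, it is $O(W_{c^+})$, with an additional $40\Delta$ if $*\in R$.
- For a guard channel, it is $O(W_{c^+}+\Delta)$.
- For any other channel, it is $O(\Delta)$, because the owner is not retired.

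For the last channel of a chain, use the bound $T\le W_c$.

Whether or not $*\in R$, (1) and (2) give $s_e\ge\beta d_e/2-O(\Delta)$. We may assume $3r_0\le\beta/2$. Summing (4) then yields
$$Y\le O(J\Delta)=O(u^{22}\sigma).\tag{5}$$

Short channels have total rate $O(u^{-11})$, of which $O(u^{-22})$ lies outside the player. Along each chain, $q_cW_{c^+}$ decays geometrically. Thus, when $*\notin R$,
$$\sum_{c\text{ short}}q_c\,\mathrm{cost}(c)\le O\big(\sigma+u^{-1}\max_ed_e\big).\tag{6}$$

### 6.2 One epoch

Define the deterministic functions
$$\chi_j(t)=\max_{s\le t}(G_*-G_j)(s),\qquad\psi_j=G_j+\tfrac\gamma4(\chi_j-\Delta)_+ .$$
Let $\mathcal L$ be the event that $*\notin R$ and that the following hold in every epoch.

- **(L1)** For each of the three quantities $\max_t(\psi_j-G_*)$, $\psi_j(n)$ and $G_j(n)+\frac\gamma2\chi_j(n)$, the maximum over $Q$ is at least the maximum over $R$.
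- **(L2)** For each level $m$, at the first time (if any) that $G_*-\max_Q\psi_j>\lambda_m$, also $G_*-\max_R\psi_j>\lambda_m$.

By exchangeability, each comparison in (L1) fails with probability at most $|R|/|Q|$.

For (L2), consider the deterministic sets $\{j:\psi_j(t)\ge G_*(t)-\lambda_m\}$. Except with probability $Te^{-u}$, $Q$ meets every such set of size above $u^{41}$. Given $Q$, the set at the specified time then meets $R$ with probability $O(u^{-39})$.

A union bound gives $\Pr(\mathcal L^c)=O(u^{-28})$. By (5), the complement contributes $O(\sigma)$, so we may assume $\mathcal L$.

**Lemma 7 (An alarm implies a surplus or a lead).** *Fix an epoch and omit its index. Let $\varepsilon$ be the smallest of $W_p$ and the widths of the tickets issued to $*$.*

1. *We have $s\ge\gamma d/3-5\varepsilon$ and $\pi-G_*\le2d+5w$. If $*$ retires, then $d\ge3\Delta$.*
2. *If $d\le\Delta$, then $\pi\le\max_R\psi_r$ and $s+y\ge-5w$.*
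3. *If $d\le\Delta$ and step 1 or 2 raises an alarm of level $m$, then*
$$\lambda_m\le C\big((s+y)_++d+\varepsilon+\sigma\big).$$

*Proof.* Put $f=\max_t(G_*-P)_+\le5W_p$. For $j\notin R$, (1) and (2) give $D_j\ge\frac12\max_{t'\le t}(P-G_j)(t')$. Hence
$$P\ge G_j+\tfrac\gamma2(\chi_j-f)_+-5W\ge\psi_j-5W,\tag{7}$$
where $W=W_p$ in general and $W=w$ for $j\in Q$.

Let $\omega=\max_{j,t}(X^g_j-h_j^g-G_*)$. Then $D_j^g\le\omega+\chi_j+2\Delta$. Since $\beta\le\gamma_g\le\gamma/8$, (2) gives
$$X_j^g-h_j^g\le\psi_j+2\gamma_g(\omega-7\Delta)_+ .\tag{8}$$
By (7) and (L1), $\psi_j-G_*\le d+5W_p$ for all $j$, and $\psi_r-G_*\le d+5w$ for $r\in R$. Consequently $\omega\le2d+6W_p$ and $\pi-G_*\le2d+5w$. The bound on $\omega$ also shows that $d\ge\lambda_{m_1}$ if $*$ falls behind, and that $d\ge3\Delta$ if it retires.

The player score gives $s\ge\gamma d/2-5W_p$. A ticket of width $\varepsilon$ held to the end gives $s\ge\gamma d-5\varepsilon$. If that ticket is lost, then $d\gg W_p$ and the first bound suffices. This proves part 1. The same alternatives show that $f\le\Lambda(n)+5\varepsilon+d$.

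Now let $d\le\Delta$, so that the last term of (8) vanishes. By (7) and (L1), $P(n)\ge\pi(n)-5w$. Therefore
$$s+y\ge\gamma\Lambda(n)-5w,$$
which proves part 2.

Put $\zeta=(s+y)_++d+\varepsilon$. We have shown that $\Lambda(n)\le C\zeta$ and $f\le C\zeta$. Let $r\in R$ attain the final price. The third comparison in (L1), together with (7), gives
$$P(n)\ge G_r(n)+\tfrac\gamma2\chi_r(n)-C\zeta\ge\pi(n)+\tfrac\gamma4\chi_r(n)-C\zeta .$$
Since $P(n)-\pi(n)\le s+y$, it follows that $\chi_r(n)\le C\zeta$. Hence $G_*-\pi\le C\zeta$ at all times. Combining these bounds gives $|P-\pi|\le C\zeta$ throughout the epoch.

If a medium channel $c$ raises the alarm, then $U_c-P\ge\lambda_m-7\sigma-C\zeta$ at that time. The left side is at most $\Lambda(n)$. If a guard score raises the alarm, then (7) and (8) give $\pi+\lambda_m\le P+5W_p$, where $m>m_1$ and so $W_p\ll\lambda_m$. Both cases prove part 3. ∎

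### 6.3 All epochs

**Theorem 3 (Regret).** *The rule has regret $O(\sqrt{kT})$.*

*Proof.* Call a set of consecutive epochs a *block*. Let $B\ge0$ be the largest sum of $s_e$ over a block. Let $m_0$ be the least index such that $*$ has no noisy channel at level $m_0$ or higher. Lemma 2 gives $\mathbb E\lambda_{m_0}=O(\sigma)$.

Let $m_*$ be the least $m\ge m_0$ with $\lambda_m\ge KB$, and put $\Xi=\lambda_{m_*}$. Then
$$KB\le\Xi\le3KB+\lambda_{m_0}.\tag{9}$$
By Lemma 7, $d_e\le C(B+W_p)$ in every epoch. If $*$ is live at $m_1$ when the epoch starts, then $d_e\le C(B+\sigma)$.

In Claims 1–3, assume $m_*\le m\le m_2$. Then every $d_e\le\Delta$, because $K$ is large.

**Claim 1:** *Arm $*$ is never dropped at level $m$.*

*Proof:* Suppose its level-$m$ channel triggers step 3. That channel is not noisy, so the true deficit on the window is at least $\lambda_m/2$. By Lemma 7, the complete epochs contribute at most $B+5Jw$, and the current epoch contributes at most $2d_e+5w$. The total is at most $C(B+\sigma)$ if $m\le m_1$, and at most $C(B+W_p)$ otherwise. Both bounds are below $\lambda_m/2$. The same argument applies to every higher level.

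**Claim 2:** *Suppose level $m$ runs until step 4 of the last epoch of a block, and $*$ has still not unlocked its stage $L$ after that step. Then $\sum y_e\le16\alpha\lambda_m$ over the block.*

*Proof:* Split the block according to the highest unlocked stage $\ell$. Without its last epoch, each piece has sum at most $\frac32\delta_{m,\ell}$, by 4(a). That last epoch has $y_e\le6W_{(*,m,0)}$, by 4(b). Finally, $\sum_\ell\delta_{m,\ell}\le10\alpha\lambda_m$ and $LW_{(*,m,0)}=o(\lambda_m)$.

**Claim 3:** *By the end of the epoch in which level $m$ ends, $*$ is admitted. If $m\ge m_1$, it is tenured.*

*Proof:* First suppose the alarm comes from step 1 or 2. Lemma 7 gives $y_e\ge\lambda_m/C$, since $K$ and $A$ are large. If $m\ge m_1$, this exceeds $6W_g$, and 4(e) grants tenure. If $m<m_1$, it exceeds $6\sigma$. Then either 4(b) applies at level $m_1$, or that level also ends before step 4 and the preceding case applies.

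Next suppose the alarm comes from 4(c) or 4(d), with level $m'\ge m$. By Lemma 2, the arm $j$ raising it has true gain at least $0.9\lambda_{m'}$ on the window.

In case 4(c), $j$ held a fine ticket throughout the window, by Lemma 5. So $\Phi(n)\ge G_j(n)-5w$ in each of its epochs. In case 4(d), we instead use $\Phi(n)\ge G_j(n)-5W_p$ and $JW_p\ll\Delta$. Either way, $\sum(s_e+y_e)\ge0.8\lambda_m$ on the window. Thus $\sum y_e\ge\lambda_m/2$, and Claim 2 shows that $*$ has unlocked stage $L$.

**Claim 4:** *Whatever the value of $m_*$, we have $\sum_es_e\ge B-34\alpha\Xi-O(\sigma)$.*

*Proof:* It suffices to show that every block has $\sum s_e\ge-17\alpha\Xi-O(\sigma)$. We can then apply this on both sides of a block attaining $B$.

If $m_*>m_2$, use $s_e\ge-5W_p$ and $JW_p\ll\Delta$. Otherwise, consider the first epoch in which level $m_*$ ends or $*$ unlocks its stage $L$, if there is one. Earlier epochs are covered by Claim 2 and $s_e\ge-y_e-5w$. That epoch itself loses at most $5\sigma$ if $m_*\le m_1$, and at most $5W_p\le\alpha\Xi$ otherwise. By Claims 1 and 3, $*$ receives a fine ticket in every later epoch. Each of those epochs has $s_e\ge-5w$.

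**Claim 5:** *While a level $m$ is running, the reward of $*$ on any current window $I$ exceeds $\Pi(I)$ by at most $C(\lambda_m+\Xi)$. Also $d_e+\Lambda(t)\le C(\lambda_m+\Xi)$.*

*Proof:* First let $m_*\le m_2$ and put $m'=\max\{m,m_*\}$. By Claim 1, $*$ is live at $m'$. Step 2 has therefore kept $G_*-\pi\le2\lambda_{m'}$ at all times so far. This bounds the current epoch and the epoch in which stage $L$ was unlocked. Earlier epochs are bounded by Claim 2, and later complete epochs by 4(c).

Now let $m_*>m_2$. Step 1 has kept $G_*-\pi\le2\Delta$. By 4(d), any block in which $*$ never retires contributes at most $2\Delta$. Each retirement gives $s_e\ge\gamma\Delta-5W_p$, so there are at most $C(1+B/\Delta)$ retirements. This proves the first assertion in both cases.

If $\max\{m,m_*\}>m_1$, the second assertion follows from $\Lambda\le9W_p$. Otherwise $d_e\le C(B+\sigma)$. Since $G_*-\pi\le2\lambda_{m'}$ and $\pi\le\max_R\psi_r$, condition (L2) gives $G_*-\max_Q\psi_j\le\lambda_{m'+1}$ up to the present time. By (7) and Lemma 7, $|P-\pi|\le C\lambda_{m'}$ up to that time.

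Every ticket holder has an open medium channel, which has not raised an alarm of level $m'$. Comparing its test statistic with the definition of $U_c$ gives
$$U_c-P\le\lambda_{m'}+4\sigma+2\max|P-\pi|\le C\lambda_{m'} .$$

We can now bound the cost of the long channels. A long ladder channel of arm $j$ at level $m$ is open on a single window. Apply Claim 5 and step 3 just before the window's last round. In that round, rewards change by at most one, and $\Lambda$ rises by at most $\sigma$. The latter holds because a nonzero estimate jumps by at most $1/q_c\le W_c$.

The increments of $\Phi-G_*$ on the window sum to at most $B+d_e+\Lambda$. The channel's cost is therefore at most
$$C(\lambda_m+\Xi)+N_{(j,m,0)}.$$

By Lemma 5, a long medium channel is open from the first round through all but possibly its last epoch. The same bound applies to that period, with $m=m_1$. In the last epoch, $G_*-G_j\le7\lambda_{m_1}$ until $j$ falls behind. So (4) adds at most $C(\lambda_{m_1}+B)$.

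By Lemma 4 and $\sum_mr_m\lambda_m=O(\sigma)$, the long channels contribute at most
$$Cr_0\Xi+O(\sigma)+2\sum_{j,m}\eta_{j,m}N_{(j,m,0)} .$$
Doob's inequality gives $\mathbb EN_{(j,m,0)}^2\le16\sigma^2/r_m$. By Cauchy–Schwarz and Lemma 4, the expectation of the last sum on $\mathcal G$ is $O(\sigma\sum_m\sqrt{r_m})=O(\sigma)$.

Combining this with (6) and Claim 4, the remaining part of $Y$ is at most
$$-B+(34\alpha+Cr_0)\Xi+O(B/u)+O(\sigma).$$
Choose $\alpha$ and $r_0$ so that $3K(34\alpha+Cr_0)\le1/2$. By (9), this expression is at most $O(\sigma+\lambda_{m_0})$, which has expectation $O(\sigma)$. Lemma 6 completes the proof. ∎

Theorem 1 follows from Theorems 2 and 3 and Lemma 1.

## 7 DISCUSSION

For $k\le T\le\exp(k^{1/150})$, monotonicity costs only a constant factor in adversarial bandits, even when it is required in every round. In particular, no general lower bound of order $\sqrt{kT\log k}$ holds for truthful mechanisms.

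The restriction on the horizon comes from Lemma 1. Our comparison can fail with probability $\exp(-k^{\Omega(1)})$, and the repair needs this to be polynomially small in $T$. For longer horizons, $\log k=O(\log\log T)$. Using [6] in that range therefore gives ex-post monotone allocation with regret $O(\sqrt{kT\log\log T})$ for all $k$ and large $T$. We have not removed this last factor when $k$ is unbounded but at most polylogarithmic in $T$. It also remains open whether a simple rule with practical constants attains the minimax rate.

## References

[1] P. Auer, N. Cesa-Bianchi, Y. Freund and R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 2002.

[2] J.-Y. Audibert and S. Bubeck. Minimax policies for adversarial and stochastic bandits. *COLT*, 2009.

[3] M. Babaioff, Y. Sharma and A. Slivkins. Characterizing truthful multi-armed bandit mechanisms. *SIAM Journal on Computing*, 2014.

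[4] M. Babaioff, R. Kleinberg and A. Slivkins. Truthful mechanisms with implicit payment computation. *Journal of the ACM*, 2015.

[5] A. Slivkins. Monotone multi-armed bandit allocations. *COLT*, 2011.

[6] Optimal ex-post monotone allocation in adversarial multi-armed bandits. arXiv:2612.32604, 2026.

[7] A. Kalai and S. Vempala. Efficient algorithms for online decision problems. *Journal of Computer and System Sciences*, 2005.

[8] E. Even-Dar, S. Mannor and Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *JMLR*, 2006.

[9] S. Bubeck and A. Slivkins. The best of both worlds: stochastic and adversarial bandits. *COLT*, 2012.

[10] A. Goldberg, J. Hartline and A. Wright. Competitive auctions and digital goods. *SODA*, 2001.

[11] K. Nissim, R. Smorodinsky and M. Tennenholtz. Approximately optimal mechanism design via differential privacy. *ITCS*, 2012.

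## A Supporting Theoretical Results

**Proof of Lemma 2.** In each round, assign disjoint subintervals of $[0,1]$, of lengths $q_c$, to all player channels and to every other channel open in either run. Their total length is at most $3/4$. One uniform point determines which of them fires. A run plays its leader unless the channel that fired is open in that run. All remaining channels fire through independent coins, which neither run sees. Each run has the correct distribution.

Let $F_c$ be the firing indicators in a round. Conditional on the past, for any numbers $z_c\ge-1$,
$$\mathbb E\prod_c(1+z_cF_c)\le\exp\Big(\sum_cq_cz_c\Big).$$
Let $e_c(t)$ be the error of $\hat S_c$ over the first $t$ rounds of a fixed period of length $N$. Since $e^z-1-z\le z^2$ for $|z|\le1$, the process
$$\prod_c\exp\big(\theta_ce_c(t)-\theta_c^2t/q_c\big)$$
is a supermartingale whenever all $|\theta_c|\le q_c$. This remains true if each factor is stopped separately.

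For thresholds $x_c\le2N$, stop each factor when its error crosses the threshold, and take $\theta_c=\pm x_cq_c/(2N)$. Summing over the signs gives, for any set $H$ of channels,
$$\Pr\Big(\max_t|e_c(t)|\ge x_c\text{ for all }c\in H\Big)\le\prod_{c\in H}2\exp\Big(-\frac{x_c^2q_c}{4N}\Big).\tag{10}$$

Item 1 is automatic if $W_c\ge n$, and otherwise follows from (10) with $N=n$. Item 2 follows with $N=T$, because $N_c\le\min\{T,2\max_t|e_c(t)|\}$.

For channel $(j,m,\ell)$,
$$\delta_{m,\ell}^2q_c/T=\alpha^2A^2r_0(9/4)^m1.62^\ell .$$
For large $A$, (10) therefore bounds the probability that $s$ specified channels of this type are all noisy by $p_{m,\ell}^s$. Take $s=\lceil8kp_{m,\ell}+u\rceil$. Item 3 fails for this pair $(m,\ell)$ with probability at most $\binom ksp_{m,\ell}^s\le e^{-u}$.

Finally, $R$ misses the best $u^{81}$ arms of a given epoch with probability at most $e^{-u}$, which gives item 4. There are at most $T^2$ channels and $T$ epochs, and $u\ge30\ln T$. A union bound completes the proof. ∎

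**Proof of Lemma 6.** Use the preceding construction with two equal bid vectors. Define the scores and $\Phi$ using the complete records of all player channels, ignoring their closures. By Lemma 3, this changes nothing on $\mathcal G$. On every outcome, all scores are $O(T^2)$. Passing between these scores and the actual ones, and inserting $\mathbf 1_{\mathcal G}$, therefore costs $O(1)$ in expectation.

The guard, the ladders and the ticket rules do not use the perturbations. Player channels always occupy intervals in the coupling. Thus all firing records and the set of tickets held are independent of $\xi$.

Expand each maximum defining $v_j$ or $(a_c)_+$. This writes $M$ as a maximum of terms: one term $\tau_c$ for each player or ticket channel, together with terms coming from the zeros. Suppose $c$ fires and its reading increases by $h$. We claim that
$$\Phi(t)-\Phi(t-1)\le\big(\tau_c(t-1)+b_jh-M(t-1)\big)_+ .\tag{11}$$

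To see this, note that depth updates do not raise $P$. A ticket whose record of $P-z_c$ increases has score at most $P$. If $\Lambda$ increases, a ticket attaining the new record has the highest score, namely $P+(1-\gamma)\Lambda$. Its own deduction $\gamma\Lambda_c$ grows by at least the increase in $\gamma\Lambda$. Finally, removing tickets only lowers $M$. These observations prove (11). If no player or ticket channel fires, $\Phi$ does not increase.

Fix a round, and let $\mu\le1/2$ be the total open rate. Channels with $b_j=0$ or $W_c\ge n$ contribute nothing to (11). For any other channel, put $\epsilon=W_c/n$, and let $\kappa_c$ be $\tau_c$ minus the largest other term.

Channel $c$ contributes at most $g(j)(1-\epsilon)\mathbf 1\{\kappa_c>-b_j/q_c\}$ to the expected increment of $\Phi$. If $\kappa_c>0$, its owner is the leader, and this holds for at most one channel. Hence $(1-\mu)$ times the expected increment exceeds the expected reward from playing the leader by at most
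$$\sum_cg(j)\Big[\mathbf 1\{-b_j/q_c<\kappa_c\le0\}-\frac\epsilon2\mathbf 1\{\kappa_c>0\}\Big].\tag{12}$$

We next show that $\kappa_c$ increases in $\xi_c$ with slope at least $b_j/2$. Raise $\xi_c$ by $\theta$ and write $s=b_j\theta$. If $c$ is a player channel, induction in the tracker recursion shows that $P$ changes by at most $2s$ and every depth by at most $3s$. If $c$ is a ticket channel, the tracker does not change. In either case, apart from the direct increase $s$ in $\tau_c$, each term changes by at most $s/10$.

Condition on everything except $\xi_c$, and write $\Pr(\kappa_c>0)=y^u$. The slope bound gives
$$\Pr(\kappa_c>-b_j/q_c)\le(y+\eta)^u,\qquad\eta=\frac2{q_cW_c}=\frac\epsilon{8u}.$$
Considering $y\ge1/2$ and $y<1/2$ separately,
$$(y+\eta)^u-y^u\le\frac\epsilon8(y+\eta)^{u-1}\le\frac\epsilon2y^u+T^{-10}.$$
Thus (12), summed over all rounds, has expectation at most one.

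The expected total reward is therefore at least
$$\mathbb E\sum_{\text{rounds}}\Big[(1-\mu)\,(\text{increment of }\Phi)+\sum_{c\text{ open}}q_c\,g(\text{owner of }c)\Big]-O(1).$$
The sum equals $\sum_e\Phi(n)-\sum_cq_c\,\mathrm{cost}(c)$. Subtracting from the total reward of $*$ proves the lemma. ∎
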